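\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks[1]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Bounds on the Degree-$m$ Fourier Weight of a Binary Code
Beyond Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\W_m$ be the degree-$m$ Fourier weight of the $\pm1$-valued function
associated with a binary code of density $a$. For even $m$, Yu and Tan (2019)
showed that, as the length grows, linear programming gives nothing better than
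Parseval's bound $\W_m\le4a(1-a)$. We improve on this bound in two ways, both
uniform in the length. First, $\W_m\le4a\big(1-\frac{1-o(1)}{2m}\big)$ as
$m\to\infty$, and Hamming codes show that the constant is optimal when $m$ runs
through the powers of two. This inequality extends to the total weight on the
degrees $m-h,\dots,m+h$ for $h\le\sqrt{m/2}$, with Preparata codes
asymptotically extremal at $h=\sqrt{m/2}$. Second, for every $m$, the gap in
Parseval's bound is at least an absolute constant times the squared distance
from $a$ to the nearest multiple of $\frac1{2m}$. When $m$ is a power of two,
we construct codes of every dyadic density whose gap is at most $56/m^2$. For
such $m$ and any fixed non-dyadic rational density, the smallest gap of long
codes therefore has order exactly $m^{-2}$. For odd $m$, Yu-Tan's bound
$\W_m\le2a$ is attained at every multiple $a\le1/2$ of $2^{-m-1}$.
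\end{abstract}

\section{Introduction}

A nonempty code $A\subseteq\{-1,1\}^n$ has density $a=|A|/2^n$ and determines
the Boolean function $f=2\cdot1_A-1$. The degree-$m$ Fourier weight of $f$ is
$\W_m=\sum_{|S|=m}\hat f_S^2$. How large can it be for a given density? For
$m=1$ this is Ahlswede and Katona's problem \cite{AK} of minimizing the average
distance of a code. Fu, Wei, and Yeung \cite{FWY} proved by linear programming
that $\W_1\le2a$ for $a\le\frac12$, and Yu and Tan \cite{YT} found the
asymptotic optimum of that linear program. More recently, Yu \cite{Yu} proved
that Hamming balls are asymptotically optimal at every sufficiently small fixed
density, and Fang and Huang \cite{FH} proved that subcubes are optimal at
density $\frac18$.

Yu and Tan also considered higher degrees. For $a\le\frac12$, their linear
program gives \cite[Theorem 4]{YT}
\begin{equation}
\W_m\le2a\quad(m\ge3\text{ odd}),\qquad
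\W_m\le4a(1-a)\quad(m\ge2\text{ even}),\label{eq:YT}
\end{equation}
and it gives nothing better as $n\to\infty$ \cite[Theorem 5]{YT}. The even
bound is just the one implied by Parseval's identity. Equality holds in it
exactly when $1_A-a$ is homogeneous of degree $m$. Such codes are known as
perfect $2$-colorings, or equitable $2$-partitions, of the hypercube
\cite{FdF,KV}. In a perfect coloring each non-codeword has $2ma$ neighbors in
$A$, so $2ma$ must be an integer. The linear program does not detect this
condition when $n$ is large.

In this paper, we turn the integrality condition into bounds that do not depend
on $n$. Let $\{t\}$ be the fractional part of $t$, and put
\[
\beta(t):=\{t\}\,(1-\{t\}).
\]
Our first result implies that, uniformly in $n$ and $a$,
\begin{equation}
\W_m\le4a(1-a)-\frac{\beta(2ma)}{m^2}+o\Big(\frac am\Big)
\qquad(m\to\infty).\label{eq:intro}
\end{equation}
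For $m=1$ and $a\le\frac12$, the first two terms add up to $2a$, so
\eqref{eq:intro} is a higher-degree counterpart of Fu-Wei-Yeung's bound. It
shows that the indicator of a code has at most a fraction
$1-\frac{1-o(1)}{2m}$ of its squared norm at degree $m$. When $m$ is a power of
two, the Hamming code of length $2m-1$ has exactly the fraction $1-\frac1{2m}$.
The error term makes \eqref{eq:intro} most useful for $a=O(1/m)$. For arbitrary
densities we prove that
\[
\W_m\le4a(1-a)-c\,\frac{\beta(2ma)^2}{m^2}
\]
with an absolute constant $c>0$. A construction shows that, for powers of two
$m$, no bound independent of $n$ can subtract more than $56/m^2$ at any
density. To our knowledge, for even $m$ the earlier methods improve on
\eqref{eq:YT} uniformly in $n$ only by an amount exponentially small in $m$,
unless $a$ is itself exponentially small in $m$.

Section II fixes the notation and treats the easy case $n\le2m$. Section III
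states the new bounds and compares them with known results. Section IV gives
codes that show how far they can be improved, and lists what remains open.
Section V contains an application to perfect colorings. The longer proofs are
in the appendices.

\section{Background}

\subsection{Definitions}

Expectations and norms of functions on $\{-1,1\}^n$ refer to the uniform
measure. For $S\subseteq[1:n]:=\{1,\dots,n\}$, let
$\chi_S(\x):=\prod_{i\in S}x_i$, a character of degree $|S|$, and let
$\hat u_S:=\E[u\chi_S]$. We mostly work with the indicator $g:=1_A$ and its
weights $w_k:=\sum_{|S|=k}\hat g_S^2$. These satisfy
\[
w_0=a^2,\qquad\sum_{k\ge0}w_k=a,\qquad\W_k=4w_k\quad(k\ge1).
\]
Thus $\W_k/(4a)$ is the fraction of $\|g\|_2^2$ at degree $k\ge1$. It is also
the mass at $k$ of the dual distance distribution of $A$, normalized to be a
probability distribution.

For integers $0\le h<m$, define
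\begin{equation}
\W_{m\pm h}:=\sum_{k=m-h}^{m+h}\W_k,\qquad
\epsilon:=\sum_{k\ge1:\,|k-m|>h}w_k,\qquad\text{so that}\quad
\W_{m\pm h}=4a(1-a)-4\epsilon.\label{eq:eps}
\end{equation}
For $B\subseteq[1:n]$, let $\x^B$ be $\x$ with the coordinates in $B$ negated,
and let $\Delta_Bu(\x):=u(\x)-u(\x^B)$. Then
\begin{equation}
\Delta_B\chi_S=\big(1-(-1)^{|S\cap B|}\big)\chi_S.\label{eq:diff}
\end{equation}
For $\rho\in[0,1]$, define the linear operator $D_\rho$ by
$D_\rho\chi_S:=(1-\rho^{|S|})\chi_S$; it is the identity minus the usual noise
operator. If $B$ contains each coordinate independently with probability
$\frac{1-\rho}2$, then $\E_B\Delta_B=D_\rho$. All constants implied by
$O(\cdot)$ in the proofs are absolute.

\subsection{The Integrality Argument for Short Codes}\label{sec:short}

The function $\beta$ is even, $1$-periodic, and $1$-Lipschitz, and it vanishes
on $\Z$. Moreover, $t^2+\beta(t)$ is the piecewise linear interpolation of
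$t^2$ at the integers. It is therefore convex, and it equals $t$ on $[0,1]$.
Hence
\begin{equation}
t-t^2\le\beta(t)\le t\qquad(t\ge0).\label{eq:beta}
\end{equation}
Jensen's inequality for $t^2+\beta(t)$ shows that every bounded random variable
$U$ satisfies
\begin{equation}
\beta(\E U)\le\Var U+\E\beta(U).\label{eq:jensen}
\end{equation}
For integer-valued $U$ this is the familiar bound $\Var U\ge\beta(\E U)$, known
in statistical physics as Yamada's condition \cite{Yamada}.

Take $U=2mg-\sum_{i=1}^n\Delta_{\{i\}}g$. This function is integer-valued, and
its Fourier coefficients are $2(m-|S|)\hat g_S$. Therefore
\begin{equation}
\beta(2ma)\le4\sum_{k\ge1}(m-k)^2w_k.\label{eq:second}
\end{equation}
If $n\le2m$, the right side is at most $4h^2a+4m^2\epsilon$, and we obtain
\begin{equation}
\W_{m\pm h}\le4a(1-a)-\frac{\beta(2ma)-4h^2a}{m^2}
\qquad(n\le2m).\label{eq:short}
\end{equation}
This is a classical kind of second-moment count. It loses all force when
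$n\to\infty$ with $m$ fixed, because a weight of order $n^{-2}$ near degree
$n/2$ is enough to satisfy \eqref{eq:second}. The main work of this paper is to
remove the restriction on $n$.

\section{Improved Bounds on Fourier Weights}

We first state the two bounds and then relate them to earlier results.

\subsection{Bounds for Codes of Arbitrary Length}

\begin{thm}[Asymptotic Bound]\label{thm:sharp}
There is a sequence $\delta_m\to0$ such that, for all $n,m\ge1$, all integers
$0\le h\le\sqrt{m/2}$, and every code $A\subseteq\{-1,1\}^n$ of density $a$,
\begin{equation}
\W_{m\pm h}\le4a(1-a)-\frac{\beta(2ma)-4h^2a}{m^2}+\delta_m\frac am.
\label{eq:sharp}
\end{equation}
\end{thm}

By \eqref{eq:beta}, $4a^2+\beta(2ma)/m^2\ge2a/m$. Substituting this into
\eqref{eq:sharp} gives a bound that involves neither the length nor the
density.

\begin{cor}\label{cor:fraction}
Under the assumptions of Theorem \ref{thm:sharp},
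\begin{equation}
\frac{\W_{m\pm h}}{4a}\le1-\frac{m-2h^2}{2m^2}+\frac{\delta_m}{4m}.
\label{eq:fraction}
\end{equation}
In particular, $\W_m\le4a\big(1-\frac{1-o(1)}{2m}\big)$ as $m\to\infty$,
uniformly over all codes.
\end{cor}

The next bound loses a constant factor, but it has no error term and remains
informative at constant density.

\begin{thm}[Bound for All Degrees and Densities]\label{thm:all}
There is an absolute constant $c>0$ such that, for all $n,m\ge1$ and every code
$A\subseteq\{-1,1\}^n$ of density $a>0$,
\begin{equation}
4a(1-a)-\W_m\ge\frac c{m^2}\min\Big\{\beta(2ma),\frac{\beta(2ma)^2}a\Big\}
\ge c\,\frac{\beta(2ma)^2}{m^2}.\label{eq:all}
\end{equation}
\end{thm}

Theorems \ref{thm:sharp} and \ref{thm:all} are proved in Appendices
\ref{app:sharp} and \ref{app:all}. Both proofs rest on two uses of the
integrality of $g$, developed in Appendix \ref{app:tools}. First, we replace
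the $n$ coordinates in \eqref{eq:second} by $K$ random blocks. The resulting
function $KD_{1-2/K}\,g$ is still close to being integer-valued, and its
Fourier multiplier is at most $K$. Second, the inequality $|z|\le z^2$ for
$z\in\Z$ bounds the $L^1$ norms of the higher differences of $g$. If $g$ is
concentrated near degree $m$, these norms are about as small as if $g$ had no
weight above degree $2m$. For Theorem \ref{thm:sharp}, we can then cut off the
multiplier just above degree $2m$ at a negligible cost in $L^1$. This is the
range in which \eqref{eq:short} was derived, so the constant is preserved.

\subsection{Comparisons to Other Bounds}

For even $m$, Theorem \ref{thm:all} improves on \eqref{eq:YT} whenever
$2ma\notin\Z$, by an amount independent of $n$. By \cite[Theorem 5]{YT}, this
cannot be achieved with the linear program studied there. For odd $m$ and
$h=0$, the bound in \eqref{eq:YT} is already essentially optimal, as we show in
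Section IV.

Two other tools give bounds independent of $n$. The level-$m$ inequality
\cite[Section 9.5]{OD} states that
$w_m\le a^2\big(\frac{2e}m\ln\frac1a\big)^m$ for $m\le2\ln\frac1a$, so it
requires $a\le e^{-m/2}$. The Kindler--Safra theorem \cite{KS}, in the form of
\cite[Theorem 1.7]{KK}, approximates a Boolean function by a Boolean function
of degree at most $m$, provided that its weight above degree $m$ is at most
$2^{-Cm}$. Its conclusion is structural, but it applies only to exponentially
small errors. Our bounds give a gap that is inverse polynomial in $m$ when
$\beta(2ma)$ is.

The closest classical relative of Corollary \ref{cor:fraction} is the
Grey--Rankin bound \cite{Grey}, \cite[Chapter 17]{MS}. It states that a
self-complementary code of length $2m$ and minimum distance $m-h$, where
$2h^2<m$, has at most $4(m^2-h^2)/(m-2h^2)$ words. When such a code is the dual
of a linear code $A$, this gives \eqref{eq:fraction} without the error term.
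Corollary \ref{cor:fraction} holds for nonlinear codes of any length, and it
makes no assumption on where the weight outside the window lies.

Several ingredients of the proofs are borrowed. Random partitions of the
coordinates are used in this way in the proof of Peres's noise sensitivity
theorem \cite[Section 5.5]{OD}. The integrality of discrete derivatives is
central to \cite{KS,KK}. The summation over dyadic scales in Appendix
\ref{app:all} is modeled on the proof of Marchaud's inequality
\cite[Chapter 2]{DL}.

\section{Optimality of the Bounds}

Three well-known families of codes are asymptotically extremal for Corollary
\ref{cor:fraction}. They have $h=0$, $h\sim\sqrt m/2$, and $h=\sqrt{m/2}$.

\begin{prop}[Asymptotic Optimality of \eqref{eq:fraction}]\label{prop:three}
Along each of the following sequences, there are codes with
$\frac{\W_{m\pm h}}{4a}=1-\frac{m-2h^2}{2m^2}+o\big(\frac1m\big)$:
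\begin{enumerate}
\item $m=2^j$ and $h=0$;
\item $h=2^j$ and $m=4h^2-h$;
\item $h=2^j$ and $m=2h^2$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Identify $\{-1,1\}^n$ with $\F_2^n$. If $A$ is linear, then $\hat g_S=a$ when
$S$ is the support of a dual codeword, and $\hat g_S=0$ otherwise.

1) The Hamming code of length $2m-1$ has $a=\frac1{2m}$, and all its nonzero
dual codewords have weight $m$. Hence $\W_m/(4a)=1-\frac1{2m}$.

2) Take a parity-check matrix whose columns are the $8h^2-2h=2m$ vectors
$(y,z)\in\F_2^{j+2}\times\F_2^{j+2}$ with $y\cdot z=1$. Since $y\cdot z$ is a
bent function, every nontrivial character sums to $\pm2h$ over these columns.
So every nontrivial combination of the rows has weight $m\pm h$. Hence
$a=\frac1{16h^2}$ and $\W_{m\pm h}/(4a)=1-\frac1{16h^2}$. On the other hand,
$\frac{m-2h^2}{2m^2}\sim\frac1{16h^2}$.

3) The extended Preparata code of length $n=4h^2=2m$ has $a=n^{-2}$. Its dual
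distance distribution is the distance distribution of the Kerdock code, which
is supported on $\{0,m-h,m,m+h,2m\}$ \cite[Chapter 15]{MS}. Since $w_0=a^2$ and
$w_n\le a^2$, we get $1\ge\W_{m\pm h}/(4a)\ge1-2a=1-\frac1{2m^2}$.
\end{IEEEproof}

We next prescribe the density. The following theorem is proved in Appendix
\ref{app:constr}. Its first part uses unions of cosets of Hamming-type codes,
as in the standard constructions of perfect colorings \cite{FdF}. Its second
part arranges such codes along a decision tree.

\begin{thm}[Codes of Prescribed Density]\label{thm:constr}
Let $m\ge1$, and let $q$ be the largest power of two that divides $2m$.
\begin{enumerate}
\item If $a\in(0,1)$ is a multiple of $2^{-2m/q}/q$, then some code of length
$2m$ and density $a$ has
\[
\W_m\ge4a(1-a)-\frac{4\beta(qa)}{q^2}.
\]
\item If $a\in(0,1)$ is any dyadic rational, then some code of density $a$ has
\[
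\W_m\ge4a(1-a)-\frac{224}{q^2}.
\]
\end{enumerate}
\end{thm}

For odd $m$ we have $q=2$. Part 1 then shows that Yu-Tan's bound $\W_m\le2a$ is
attained at every multiple $a\le\frac12$ of $2^{-m-1}$. If $m$ is a power of
two, then $q=2m$, and part 1 attains the main term of \eqref{eq:intro} at every
multiple of $\frac1{4m}$.

For real $a\in(0,1)$, define the smallest asymptotic gap in Parseval's bound by
\[
\Gamma_m(a):=4a(1-a)-\limsup_{n\to\infty}\;
\max_{A\subseteq\{-1,1\}^n:\,|A|=\lceil a2^n\rceil}\W_m.
\]

\begin{cor}[Order of the Gap]\label{cor:order}
If $m$ is a power of two, then for every $a\in(0,1)$,
\[
c\,\frac{\beta(2ma)^2}{m^2}\le\Gamma_m(a)\le\frac{56}{m^2}.
\]
In particular, for each fixed non-dyadic rational $a$, such as $a=\frac13$, we
have $\Gamma_m(a)=\Theta(m^{-2})$ as $m$ runs through the powers of two.
\end{cor}

\begin{IEEEproof}
The lower bound follows from Theorem \ref{thm:all} and the continuity of
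$\beta$. Appending free coordinates to a code changes neither its density nor
$\W_m$. Adding or deleting a set of density $\eta$ changes $\sqrt{\W_m}$ by at
most $2\sqrt\eta$. So the upper bound follows from part 2 of Theorem
\ref{thm:constr}, applied to dyadic rationals tending to $a$. Finally, if the
reduced denominator $d$ of $a$ is not a power of two, then $2ma\notin\Z$, and
hence $\beta(2ma)\ge\frac1{2d}$.
\end{IEEEproof}

\begin{rem}
Two questions remain open. We do not know whether \eqref{eq:sharp} holds with
$\delta_m=0$. Our sequence $\delta_m$ tends to zero very slowly, and our
constant $c$ is very small. We also do not determine the order of $\Gamma_m(a)$
for even $m$ with a large odd factor, where $m^{-2}$ and $q^{-2}$ are far
apart.
\end{rem}

\section{Application to Perfect Colorings}

The density of a perfect $2$-coloring of degree $m$ is a multiple of
$\frac1{2m}$. Theorem \ref{thm:all} shows that this condition is stable, with a
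constant that depends on neither the dimension nor the degree.

\begin{prop}\label{prop:stable}
There is an absolute constant $C$ such that, for every code $A$ of density $a$
and every homogeneous multilinear polynomial $p$ of degree $m\ge1$,
\[
\dist\Big(a,\frac1{2m}\Z\Big)\le C\,\|1_A-a-p\|_2.
\]
\end{prop}

\begin{IEEEproof}
Take $h=0$ in \eqref{eq:eps}. By orthogonality, $\|1_A-a-p\|_2^2\ge\epsilon$.
Since $\beta(t)\ge\frac12\dist(t,\Z)$, Theorem \ref{thm:all} gives
$4\epsilon\ge c\,\dist(a,\frac1{2m}\Z)^2$.
\end{IEEEproof}

When $m$ is a power of two, this is sharp up to the value of $C$. Indeed, the
extended Hamming code of length $2m$ has $a=\frac1{4m}$ and
$\epsilon=w_{2m}=a^2$. If $p$ is the degree-$m$ part of its indicator, then the
distance and the norm in Proposition \ref{prop:stable} both equal $\frac1{4m}$.

\appendices

\section{Consequences of Integrality}\label{app:tools}

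Fix a code $A$ and integers $0\le h<m$. Let $\epsilon$ be as in
\eqref{eq:eps}, and write $m':=m+h$.

\begin{lem}\label{lem:blocks}
Let $K\ge4$ be an integer and $\rho=1-\frac2K$. Then
\[
\E\,\beta(KD_\rho g)\le\frac{16m'^2a}K+K\epsilon.
\]
\end{lem}

\begin{IEEEproof}
Assign each coordinate, independently and uniformly, to one of $K$ blocks
$B_1,\dots,B_K$, and put $Y:=\sum_{b=1}^K\Delta_{B_b}g$. For fixed $\x$, the
random variable $Y(\x)$ is an integer with mean $KD_\rho g(\x)$. By
\eqref{eq:jensen}, $\beta(KD_\rho g(\x))$ is at most the variance of $Y(\x)$
over the partition.

Let $N_S$ be the number of blocks that meet $S$ in an odd number of
coordinates. By \eqref{eq:diff}, $Y=\sum_S2N_S\hat g_S\chi_S$. Averaging over
$\x$ and using Parseval's identity, we get
\begin{equation}
\E\,\beta(KD_\rho g)\le\sum_{S\ne\emptyset}\hat g_S^2\Var(2N_S).
\label{eq:varsum}
\end{equation}

We bound $\Var(2N_S)$ in two ways. Let $k=|S|$ and
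$\sigma_b:=(-1)^{|S\cap B_b|}$, so that $2N_S=K-\sum_b\sigma_b$. For $b\ne b'$,
\[
\E[\sigma_b\sigma_{b'}]=\Big(1-\frac4K\Big)^k\le\Big(1-\frac2K\Big)^{2k}
=\E\sigma_b\,\E\sigma_{b'}.
\]
Hence $\Var(2N_S)\le K$.

Next, fix the blocks of all elements of $S$ except one element $i$. Then $2N_S$
takes at most two values, which differ by $4$. The smaller value occurs when
$i$ falls into a block that meets $S\setminus\{i\}$ in an odd number of
coordinates, and this has probability at most $k/K$. So the conditional
variance is at most $16k/K$. By the Efron--Stein inequality
\cite[Theorem 3.1]{BLM}, the variance of a function of independent variables is
at most the sum of these expected conditional variances. Hence
$\Var(2N_S)\le16k^2/K$.

In \eqref{eq:varsum}, use the second bound for $|k-m|\le h$, where the total
weight is at most $a$. Use the first bound for the other $k\ge1$.
\end{IEEEproof}

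For a real polynomial $G(t)=\sum_iG_it^i$, write
$\overline G(t):=\sum_i|G_i|t^i$.

\begin{lem}\label{lem:L1}
If $\rho\in[0,1]$ and $G(0)=0$, then
\[
\|G(D_\rho)g\|_1\le a\,\overline G\big(2(1-\rho^{m'})\big)
+\epsilon\,\overline G(2).
\]
\end{lem}

\begin{IEEEproof}
By the triangle inequality, it is enough to treat $G(t)=t^r$ with $r\ge1$. Let
$B_1,\dots,B_r$ be independent random sets, each containing each coordinate
independently with probability $\frac{1-\rho}2$. The function
$Z:=\Delta_{B_1}\cdots\Delta_{B_r}g$ is integer-valued, and its mean over the
sets is $D_\rho^rg$. Also
$\E\big(1-(-1)^{|S\cap B_i|}\big)^2=2(1-\rho^{|S|})$. Taking expectations over
both $\x$ and the sets,
\[
\|D_\rho^rg\|_1\le\E|Z|\le\E Z^2=\sum_{k\ge1}w_k\big(2(1-\rho^k)\big)^r
\le a\big(2(1-\rho^{m'})\big)^r+\epsilon\,2^r.
\]
\end{IEEEproof}

The next lemma replaces \eqref{eq:second} for long codes.

\begin{lem}\label{lem:master}
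Let $K\ge4$ be an integer and $\rho=1-\frac2K$. Let
$\psi:\Z_{\ge0}\to\mathbb R$ satisfy $\psi(0)=0$, and define $\Psi$ by
$\Psi\chi_S:=\psi(|S|)\chi_S$. Suppose that $|\psi(k)-\psi(m)|$ is at most $R$
for all $k$, and at most $R_0$ for $|k-m|\le h$. Then
\[
\beta(2ma)\le R_0^2a+(R^2+K)\epsilon+\frac{16m'^2a}K
+2a|\psi(m)-2m|+\|\Psi g-KD_\rho g\|_1.
\]
\end{lem}

\begin{IEEEproof}
Put $U:=\psi(m)g-\Psi g$ and $V:=2mg-KD_\rho g$. Then $\E U=\psi(m)a$, and
\[
\Var U=\sum_{k\ge1}(\psi(m)-\psi(k))^2w_k\le R_0^2a+R^2\epsilon.
\]
By \eqref{eq:jensen} and the Lipschitz property of $\beta$,
\[
\beta(2ma)\le a|\psi(m)-2m|+\Var U+\E\beta(V)+\|U-V\|_1.
\]
Since $2mg$ is integer-valued, $\beta(V)=\beta(KD_\rho g)$, and Lemma
\ref{lem:blocks} bounds its mean. Finally,
$\|U-V\|_1\le a|\psi(m)-2m|+\|\Psi g-KD_\rho g\|_1$.
\end{IEEEproof}

We will also use the elementary estimate
\begin{equation}
2m-\frac{2m^2}K\le K(1-\rho^m)\le2m\qquad\text{for }\rho=1-\frac2K,
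\label{eq:elementary}
\end{equation}
which follows from $mt-\binom m2t^2\le1-(1-t)^m\le mt$ for $t\in[0,1]$.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

By \eqref{eq:eps}, we must prove that
\begin{equation}
\beta(2ma)\le4h^2a+4m^2\epsilon+\delta_m\,ma.\label{eq:goal}
\end{equation}
Since $\beta(2ma)\le2ma$, this always holds with $\delta_m=2$. It holds with
$\delta_m=0$ if $\epsilon>\frac a{2m}$. So assume that
\begin{equation}
\epsilon\le\frac a{2m}.\label{eq:small}
\end{equation}

\subsection{A Cutoff Polynomial}

Fix an integer $L\ge5$, and put $\theta:=\frac4L\big(1+\frac1L\big)<1$. For an
integer $r\ge1$, let $N:=\lceil\theta^{-r}\rceil$ and
\[
P(t):=t(1-t^r)^N,\qquad G(t):=P(t)-t.
\]
For $t\in[0,1]$ we have $(1-t^r)^N\le(1+Nt^r)^{-1}$. Therefore
\begin{equation}
0\le P(t)\le\frac t{1+(t/\theta)^r}\le\theta,\label{eq:Pbound}
\end{equation}
where the last step is clear for $t\le\theta$ and follows from
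$(t/\theta)^r\ge t/\theta$ for $t\ge\theta$.

Next, $\overline G(t)=t\big((1+t^r)^N-1\big)$, and
$N(4/L)^r\le2(1+1/L)^{-r}\to0$ as $r\to\infty$. So we can fix $r$, depending
only on $L$, such that
\begin{equation}
\overline G(4/L)\le4/L^2.\label{eq:Gbound}
\end{equation}
Since $\overline G$ is nonnegative and convex on $[0,\infty)$, it follows that
\begin{equation}
|G'(t)|\le\overline G{}'(2/L)\le\frac{\overline G(4/L)}{2/L}\le\frac2L
\qquad(0\le t\le2/L).\label{eq:Gprime}
\end{equation}

\subsection{Application of Lemma \ref{lem:master}}

Suppose that $m\ge L^2$, so that $m'\le m(1+1/L)$. Put
\[
K:=Lm',\qquad\rho:=1-\frac2K,\qquad d_k:=1-\rho^k,\qquad\psi(k):=KP(d_k).
\]
Then $\psi(0)=0$ and $\Psi=KP(D_\rho)$. For $k\le m'$ we have $d_k\le2/L$. We
estimate the quantities in Lemma \ref{lem:master} in turn.
\begin{enumerate}
\item By \eqref{eq:elementary} and \eqref{eq:Gbound},
$|\psi(m)-2m|\le2m^2/K+4K/L^2=O(m/L)$.
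\item By \eqref{eq:Pbound}, $0\le\psi(k)\le K\theta=4m+O(m/L)$ for all $k$.
Together with the first estimate, this allows us to take $R=2m+O(m/L)$.
\item We have $|d_k-d_m|\le2|k-m|/K$. By \eqref{eq:Gprime}, we may take
$R_0=2h(1+2/L)$. Since $h^2\le m$, this gives $R_0^2=4h^2+O(m/L)$.
\item By Lemma \ref{lem:L1} and \eqref{eq:Gbound},
\[
\|\Psi g-KD_\rho g\|_1=K\|G(D_\rho)g\|_1\le O(ma/L)+K\overline G(2)\epsilon.
\]
\end{enumerate}
Also $16m'^2a/K=O(ma/L)$. By \eqref{eq:small}, $m^2\epsilon/L\le ma/L$ and
$K\epsilon\le La$. Lemma \ref{lem:master} now gives
\[
\beta(2ma)\le4h^2a+4m^2\epsilon+\Big(\frac{C_0}L+\frac{C_L}m\Big)ma.
\]
Here $C_0$ is an absolute constant, and $C_L:=L(1+\overline G(2))$ depends only
on $L$. Let $\delta_m$ be the minimum of $2$ and of the numbers $C_0/L+C_L/m$
over the integers $5\le L\le\sqrt m$. Then \eqref{eq:goal} holds. For every
$L\ge5$ we have $\limsup_m\delta_m\le C_0/L$, so $\delta_m\to0$.
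\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Here $h=0$, so $m'=m$ and $R_0=0$. At constant density, the term $m^2a/K$ in
Lemma \ref{lem:master} forces $K$ to be at least of order $m^2$, while we need
$R=O(m)$. We pass from one scale to the other by repeatedly squaring $\rho$.

\subsection{Polynomial Approximations of the Logarithm}

\begin{lem}\label{lem:log}
For each $r\ge1$, there is a polynomial $P_r$ such that
\begin{enumerate}
\item the power series $P_r(t)+\ln(1-t)$ is divisible by $t^{r+1}$;
\item $0\le P_r(t)\le1$ for $t\in[0,1]$;
\item $\overline{P_r}(8)\le2^{21r}$.
\end{enumerate}
For $r=1$ we may take $P_1(t)=t$.
\end{lem}

\begin{IEEEproof}
The claim for $r=1$ is immediate. For $r\ge2$, let $P_r:=\ell_r\kappa_r$, where
\[
\ell_r(t):=\sum_{i=1}^r\frac{t^i}i,\qquad
\kappa_r(t):=\sum_{i=0}^r\binom{4r}it^i(1-t)^{4r-i}.
\]
Statement 1 holds because $1-\kappa_r$ is divisible by $t^{r+1}$. On $[0,1]$,
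$\kappa_r(t)$ is the probability that a binomial variable with parameters $4r$
and $t$ is at most $r$. For $t\le\frac12$, we have $P_r(t)\le\ln2$. For
$t\ge\frac12$, Hoeffding's inequality gives $\kappa_r(t)\le e^{-r/2}$, so
$P_r(t)\le re^{-r/2}<1$. This proves Statement 2. Finally,
$\overline{\ell_r}(8)\le r8^r\le2^{4r}$ and
$\overline{\kappa_r}(8)\le17^{4r}\le2^{17r}$.
\end{IEEEproof}

\subsection{Summation over Scales}

Let $K\ge2^{86}m$ be an integer, and write $\rho=1-\frac2K=e^{-\tau}$. Then
$\tau\le4/K$. For $j\ge0$, put
\[
\rho_j:=\rho^{2^j},\qquad s_j:=2^jm\tau,\qquad
r_j:=1+\Big\lfloor\frac j{42}\Big\rfloor,\qquad
\psi_j(k):=K2^{-j}P_{r_j}(1-\rho_j^k).
\]
Then $\psi_j(0)=0$, and the corresponding operator is
$\Psi_j=K2^{-j}P_{r_j}(D_{\rho_j})$. In particular, $\Psi_0=KD_\rho$.

Since $s_0\le4m/K\le2^{-84}$, there is a largest $J\ge0$ with $s_J\le2^{-84}$.
Its maximality gives $2^{-J}<2^{85}m\tau$. By Statement 2 of Lemma
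\ref{lem:log},
\begin{equation}
0\le\psi_J(k)\le K2^{-J}\le2^{87}m\qquad\text{for all }k.\label{eq:Rfinal}
\end{equation}

We now compare $\Psi_J$ with $\Psi_0$. Since
$D_{\rho_{j+1}}=2D_{\rho_j}-D_{\rho_j}^2$, we have
\[
\Psi_{j+1}-\Psi_j=K2^{-j}G_j(D_{\rho_j}),\qquad\text{where}\quad
G_j(t):=\tfrac12P_{r_{j+1}}(2t-t^2)-P_{r_j}(t).
\]
Statement 1 and the identity $\frac12\ln(1-(2t-t^2))=\ln(1-t)$ show that $G_j$
is divisible by $t^{r_j+1}$. Statement 3 gives
\begin{equation}
\overline{G_j}(2)\le\tfrac12\overline{P_{r_{j+1}}}(8)+\overline{P_{r_j}}(2)
\le2^{21r_{j+1}+1}\le2^{23+j/2}.\label{eq:G2}
\end{equation}
For $j<J$, we have $s_j\le4^{-42}$, and hence
\[
s_j^{r_j+1}=4^js_0^2\,s_j^{\lfloor j/42\rfloor}
\le4^{\,j-42\lfloor j/42\rfloor}s_0^2\le4^{41}s_0^2.
\]
By the divisibility of $G_j$,
\begin{equation}
\overline{G_j}(2s_j)\le s_j^{r_j+1}\,\overline{G_j}(2)
=O\big(2^{j/2}m^2/K^2\big).\label{eq:Gs}
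\end{equation}
Note that $1-\rho_j^m\le s_j$. So Lemma \ref{lem:L1}, \eqref{eq:G2}, and
\eqref{eq:Gs} give, for $j<J$,
\begin{align*}
\|\Psi_{j+1}g-\Psi_jg\|_1&=O\Big(2^{-j/2}\Big(\frac{m^2a}K+K\epsilon\Big)\Big),\\
|\psi_{j+1}(m)-\psi_j(m)|&\le K2^{-j}\,\overline{G_j}(2s_j)
=O\Big(2^{-j/2}\,\frac{m^2}K\Big).
\end{align*}
Summing over $j<J$ and using \eqref{eq:elementary}, we obtain
\[
\|\Psi_Jg-KD_\rho g\|_1=O\Big(\frac{m^2a}K+K\epsilon\Big),\qquad
|\psi_J(m)-2m|=O\Big(\frac{m^2}K\Big).
\]
Apply Lemma \ref{lem:master} to $\psi_J$, with $R=2^{87}m$ by
\eqref{eq:Rfinal}. For every integer $K\ge2^{86}m$, we conclude that
\[
\beta(2ma)=O\Big(m^2\epsilon+K\epsilon+\frac{m^2a}K\Big).
\]

If $\epsilon=0$, letting $K\to\infty$ gives $\beta(2ma)=0$, and \eqref{eq:all}
holds. Otherwise, take $K=2^{86}m+\lceil m\sqrt{a/\epsilon}\,\rceil$. Then
$\beta(2ma)\le C_1(m^2\epsilon+m\sqrt{a\epsilon})$ for an absolute constant
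$C_1$. One of the two terms is at least half of the sum, so
\[
m^2\epsilon\ge\min\Big\{\frac{\beta(2ma)}{2C_1},\,
\frac{\beta(2ma)^2}{4C_1^2a}\Big\}.
\]
Since $4\epsilon=4a(1-a)-\W_m$, this is the first inequality in
\eqref{eq:all}. The second holds because $\beta\le1$ and $a\le1$.
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:constr}}\label{app:constr}

Consider a block of $2^k$ coordinates, indexed by $\F_2^k$. Define its syndrome
and its parity by
\[
\xi:=\sum_{y:\,x_y=-1}y\in\F_2^k,\qquad z:=\prod_yx_y.
\]
For nonzero $u\in\F_2^k$,
\begin{equation}
(-1)^{u\cdot\xi}=\prod_{y:\,u\cdot y=1}x_y,\qquad
z\,(-1)^{u\cdot\xi}=\prod_{y:\,u\cdot y=0}x_y.\label{eq:half}
\end{equation}
Each of these characters involves exactly half of the block. In both parts, we
construct $g=1_A$ and a function $g_0$ such that $g-g_0$ is homogeneous of
degree $m$. Then $g$ and $g_0$ have the same Fourier coefficients at all other
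degrees. Hence $A$ has density $a=\E g_0$, and
\begin{equation}
\W_m\ge4a(1-a)-4\Var g_0.\label{eq:reduce}
\end{equation}

\subsection{Proof of Part 1}

Take $t=2m/q$ disjoint blocks of size $q$. Let $\zeta$ be the sum of their
syndromes, and let $\mathbf z\in\{-1,1\}^t$ be the vector of their parities.
For each value of $\mathbf z$, choose a set $E_{\mathbf z}$ of
$\lfloor qa\rfloor$ or $\lfloor qa\rfloor+1$ syndromes. Use the larger size for
a fraction $\{qa\}$ of the values, which is possible because $qa$ is a multiple
of $2^{-t}$. Put
\[
g:=1\{\zeta\in E_{\mathbf z}\},\qquad g_0:=|E_{\mathbf z}|/q.
\]
Then $g-g_0$ is a linear combination of the functions
$(-1)^{u\cdot\zeta}\prod_{i\in T}z_i$ with $u\ne0$ and $T\subseteq[1:t]$. By
\eqref{eq:half}, each of them is a character of degree $tq/2=m$. Since
$\E g_0=a$ and $\Var g_0=\beta(qa)/q^2$, the claim follows from
\eqref{eq:reduce}.

\subsection{Proof of Part 2}

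For $j\ge1$, let $n_j:=\max\{1,\,q2^{-\lceil j/3\rceil-2}\}$. This is a
nonincreasing sequence of powers of two. Starting from $b_1:=a$, let $a_j$ be a
multiple of $1/n_j$ nearest to $b_j$, and put $b_{j+1}:=2b_j-a_j$. The three
numbers $a_j,b_j,b_{j+1}$ lie in a common interval
$[i/n_j,(i+1)/n_j]\subseteq[0,1]$, and
\begin{equation}
b_j=\frac{a_j+b_{j+1}}2,\qquad|a_j-b_j|\le\frac1{2n_j}.\label{eq:mart}
\end{equation}
Each $b_j$ is dyadic, and $b_{j+1}\equiv2b_j\pmod1$ once $n_j=1$. So
$b_{J+1}\in\{0,1\}$ for some $J$. Put $a_{J+1}:=b_{J+1}$.

Take disjoint blocks of sizes $n_1,\dots,n_J$, with syndromes $\xi_j$ and
parities $z_j$. Partition the cube into the sets
\[
\Omega_j:=\{z_1=\dots=z_{j-1}=1,\ z_j=-1\}\quad(1\le j\le J),\qquad
\Omega_{J+1}:=\{z_1=\dots=z_J=1\},
\]
and put $g_0:=\sum_{j=1}^{J+1}a_j1_{\Omega_j}$. We define $g$ on each
$\Omega_j$ separately.

If $a_j\in\{0,1\}$, let $g=a_j$ on $\Omega_j$. Otherwise $j\le J$ and
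$n_j=2^k\ge2$. In this case $n_j$ divides $2m$ and each of $n_1,\dots,n_j$, and
\[
n_1+\dots+n_j\le\sum_{i\ge1}q2^{-\lceil i/3\rceil-2}=\frac{3q}4\le2m.
\]
So we can introduce $2m-(n_1+\dots+n_j)$ new coordinates and divide them into
blocks of size $n_j$. Let $\zeta_j\in\F_2^k$ be the sum of the syndromes of
these new blocks and of the vectors formed by the first $k$ bits of
$\xi_1,\dots,\xi_j$. Choose $E_j\subseteq\F_2^k$ of size $a_jn_j$, and let
$g=1\{\zeta_j\in E_j\}$ on $\Omega_j$.

The function $1_{\Omega_j}(g-a_j)$ is then a linear combination of the
functions $(-1)^{u\cdot\zeta_j}\prod_{i\in T}z_i$ with $u\ne0$ and
$T\subseteq[1:j]$. By \eqref{eq:half}, each of them is a character involving
exactly half of the $2m$ coordinates just used. Hence $g-g_0$ is homogeneous of
degree $m$.

By \eqref{eq:mart} and backward induction, the mean of $g_0$ given
$z_1=\dots=z_{j-1}=1$ is $b_j$. In particular, $\E g_0=a$. Reveal
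$z_1,z_2,\dots$ in order. At step $j$, the conditional mean of $g_0$ changes by
$\pm(a_j-b_j)$ if $z_1=\dots=z_{j-1}=1$, and it does not change otherwise.
These increments are orthogonal, so
\[
\Var g_0=\sum_{j=1}^J2^{-(j-1)}(a_j-b_j)^2
\le\sum_{j\ge1}\frac{2^{-j-1}}{n_j^2}
\le\frac8{q^2}\sum_{j\ge1}2^{-j}4^{\lceil j/3\rceil}
=\frac8{q^2}\sum_{i\ge1}7\cdot2^{-i}=\frac{56}{q^2}.
\]
The claim follows from \eqref{eq:reduce}.\hfill\IEEEQED

\end{document}
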